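# High-Frequency Eigenvalues of Gas Pipeline Networks and Total Variation Denoising of Friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** It has been suggested that the eigenvalues of the linearized state matrix of a gas pipeline network cluster along one vertical line per pipe, placed by the mean friction in that pipe. We determine the lines at high frequency, for the lumped model and for its continuum limit. We assume smooth coefficients along each pipe, nondegenerate nodes, and attenuation exponents at most logarithmic in frequency. The lines are then placed by the total variation denoising of the mean friction coefficients, with an explicit penalty that depends on frequency and mesh. We count the eigenvalues near the lines in short frequency windows up to a bounded error. A limiting distribution follows when friction grows like the logarithm of the matrix size $n$. Two further results concern equal-diameter pipes in series, with unequal mean friction and no intermediate compressors. At fixed friction, only of order $n/\log n$ eigenvalues stay away from a single line, and we find their distribution. In the continuum model with friction multiplied by $R$, the spectrum reaches that line at a frequency of exact order $Re^{\tau_*R}$, with $\tau_*$ explicit.

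## 1 Introduction

Linearized models of natural gas networks are used for predictive control, model reduction and preconditioning. Their eigenvalues give the rates at which pressure waves decay, so it is useful to be able to read them from the pipeline data. Baker, Shivakumar, Armbruster, Platte and Zlotnik [1] examined the state matrix $\overline A$ of the lumped element model of [8]. For a single pipe with mean linearized friction $b$, they observed that most eigenvalues lie near the line $\operatorname{Re}s=-b/2$, which passes through the center of gravity of the spectrum. For a network of $E$ pipes they hypothesized $E$ such lines, $\operatorname{Re}s=-b_k/2$, and displayed three of them for three pipes in series.

The theory of damped waves suggests a different picture. Equal pipes in series form one damped string, whose eigenvalues approach a *single* line determined by the overall mean damping [3, 5]. Sjöstrand [14] proved concentration results on manifolds. Freitas and Lipovský [7] showed that on equilateral graphs with standard coupling there are finitely many high-frequency lines, determined by the edge averages through a polynomial equation. These results keep the damping fixed as the frequency tends to infinity, and they do not treat the lumped matrix. We ask when a pipe has its own line, and how several lines become one.

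The first contribution of this paper answers that question at high frequency. We assume that the coefficients are smooth along each pipe, that the nodes satisfy two nondegeneracy conditions, and that the attenuation exponent of each pipe is at most a multiple of the logarithm of the frequency. Cycles and active compressors are allowed. Theorem 1 shows that the lines are obtained by replacing $(b_k)$ with its total variation denoising, in the sense of Rudin, Osher and Fatemi [12]. The penalty acts only across withdrawals on a line of constant diameter. Its weight is proportional to the group velocity times the logarithm of the inverse reflection coefficient there. For networks without such withdrawals, this confirms the hypothesis of [1] in the stated regime. Otherwise the lines can bend and merge.

The second contribution is a set of limit laws under the same assumptions on coefficients and nodes. Theorem 2 gives the limiting distribution of the whole spectrum of $\overline A$ when friction grows like the logarithm of its size $n$. The last two theorems concern equal-diameter pipes in series, with unequal mean friction and no intermediate compressors. Theorem 3 shows that at fixed friction the hypothesis fails under mesh refinement, but slowly: the fraction of eigenvalues away from the center of gravity decays like $1/\log n$, with an explicit constant. Theorem 4 determines, up to a constant factor, the frequency at which the classical single line takes over for large friction. That frequency is exponential in the friction.

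The closest method is that of Datchev, Marzuola and Wunsch [6], who located strings of resonances of weak delta barriers by comparing the terms of a determinant through a Newton polygon. We also compare terms, and identify the largest one using the known relation between total variation and binary minimization [4]. Weak reflection at singular points of a coefficient is classical [2], as is the Riccati expansion (see [3]) that we adapt to the mesh. Branched spectra also occur for semiclassical operators with complex potentials [11] and for locally Toeplitz matrices [13]. There the potential varies at leading order, whereas friction enters $\overline A$ at relative order at most $(\log n)/n$ in our regime.

Section 2 states the model and assumptions, and Section 3 introduces the denoised friction. Section 4 treats one pipe, and Section 5 treats the network. The limit laws are derived in Section 6. Examples follow in Section 7 and conclusions in Section 8.

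## 2 Linearized Network Equations

### 2.1 Eigenvalue Problem

The network is a fixed connected directed graph without self-loops, with pipes $k=1,\dots,E$. Its nodes are supply nodes or withdrawal nodes. There is at least one supply node, no pipe enters a supply node, and some pipe enters each withdrawal node. Pipe $k$ has length $\ell_k$, cross-sectional area $\chi_k$, and compressor ratio $\mu_k\ge1$ at its inlet. Lengths are measured in acoustic travel time, so the sound speed is one. We put $L=\sum_k\ell_k$.

Each pipe is divided into segments of a common length $h>0$. Write $f^-(x)=f(x-h)$ and $\nabla f=(f-f^-)/h$. The value $h=0$ denotes the continuum model, with $f^-=f$ and $\nabla=\partial_x$. For friction factor $\lambda_k$, diameter $D_k$, nominal density $\overline\rho_k$ and nominal flux $\overline\varphi_k$, the Jacobian coefficients are
$$
\alpha_k=\frac{\lambda_k\overline\varphi_k|\overline\varphi_k|}{2D_k\overline\rho_k^{\,2}},\qquad
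\beta_k=\frac{\lambda_k|\overline\varphi_k|}{D_k\overline\rho_k}.
$$
We also introduce a friction scale $R\ge1$. Multiplying the friction factors by $R^2$ and dividing the flows by $R$ preserves steady densities and $\alpha_k$, and replaces $\beta_k$ by $R\beta_k$.

Variations $e^{st}P_k(x)$ in density and $e^{st}\Phi_k(x)$ in flux satisfy
$$
sP_k+\nabla\Phi_k=0,\qquad (s+R\beta_k)\Phi_k^-+\nabla P_k=\alpha_kP_k \tag{1}
$$
for $x=h,2h,\dots,\ell_k$, or on $[0,\ell_k]$ if $h=0$. At each node, the values $P_k(\ell_k)$ on incoming pipes and $P_k(0)/\mu_k$ on outgoing pipes all agree. At a supply node they vanish. At a withdrawal node,
$$
\sum_{k\text{ in}}\chi_k\Phi_k(\ell_k)=\sum_{k\text{ out}}\chi_k\Phi_k(0). \tag{2}
$$
A node of degree $d$ thus imposes $d$ conditions. For $h>0$, these are the eigenvalue equations of the unsimplified state matrix $\overline A$ of [1], which has size $n=2L/h+O(1)$.

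Solving (1) along the pipes turns the node conditions into $2E$ equations for the $2E$ inlet values. We call their determinant the *characteristic function*, and count eigenvalues as its zeros with multiplicity. For small $h>0$ it is a nonzero constant multiple of $\det(sI-\overline A)$. Indeed, both determinants arise from the same square system by elimination with pivots independent of $s$.

### 2.2 Assumptions

A *tap* is a withdrawal node with exactly one incoming pipe $k$ and one outgoing pipe $k'$, such that $\chi_{k'}=\chi_k$ and $\mu_{k'}=1$. The jump across a tap $j$ is $[f]_j=f_{k'}(0)-f_k(\ell_k)$. We use the same notation for vectors in $\mathbb R^E$. A *cascade* is a directed path of at least two pipes that starts at the supply and whose interior nodes are all taps.

The coefficients may depend on $h$, but not on $R$. The following hold throughout, uniformly for small $h$.

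**(A1)** The functions $\alpha_k,\beta_k$ extend a fixed distance to the left of $x=0$. For each $\nu\ge0$, the functions $\nabla^\nu\alpha_k$ and $\nabla^\nu\beta_k$ are bounded.

**(A2)** At each tap, $|[\beta]_j|-|[\alpha]_j|$ is bounded below by a positive constant.

**(A3)** At each withdrawal node that is not a tap, none of the signed sums $\sum_{\text{in}}\pm\chi_k+\sum_{\text{out}}\pm\mu_k\chi_k$ vanishes.

Assumption (A1) holds for samples of a smooth nominal state with positive density, whether steady or not. It also holds for steady states of the lumped model with bounded flux and density bounded away from zero, because $\nabla\overline\rho_k$ is then a constant multiple of $1/\overline\rho_k$.

If the friction factor and flow direction agree across a tap, then $|[\alpha]_j|$ equals $|[\beta]_j|$ times the mean of the two Mach numbers. Hence (A2) holds there for a fixed subsonic flow with nonzero withdrawal.

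Assumption (A3) holds at terminal nodes, at compressors with ratio above one on a line of constant diameter, and at junctions with generic areas. It excludes, for example, a crossing of four equal pipes without compression.

Let $a_k$ and $b_k$ be the averages of $\alpha_k$ and $\beta_k$ over the points at which (1) is imposed. Constants below may depend on the network and on the bounds in the assumptions.

**Proposition 1** *Every eigenvalue $\zeta$ satisfies $|\operatorname{Re}\zeta|\le C_0R$, with $C_0$ independent of $h$ and $R$.*

**Proof** Write $P_k=\gamma_kU_k$ with $\gamma_k(x)=\mu_k^{1-x/\ell_k}$. Then $U$ is continuous at the nodes and vanishes at supplies. Equation (1) with $s=\zeta$ gives
$$
-\operatorname{Re}\nabla(\Phi\overline U)=\operatorname{Re}\zeta\Big(\gamma|U|^2+\frac{|\Phi^-|^2}{\gamma^-}\Big)+\frac{R\beta|\Phi^-|^2-(\alpha\gamma-\nabla\gamma)\operatorname{Re}(\Phi^-\overline U)}{\gamma^-}.
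$$
Multiply by $\chi_k$ and sum, or integrate, over the network. The left side gives zero by (2). The last fraction is at most a constant times $R(|U|^2+|\Phi^-|^2)$ in absolute value, and the claim follows. $\square$

## 3 Total Variation Denoising of Friction

For $\tau\ge0$, define the *denoised friction*
$$
u(\tau)=\operatorname*{arg\,min}_{u\in\mathbb R^E}\ \frac12\sum_k\ell_k(u_k-b_k)^2+\tau\sum_{\text{taps }j}|[u]_j|. \tag{3}
$$
By strict convexity, the minimizer is unique and continuous in $(b,\tau)$. Truncation shows that its entries lie between $\min_kb_k$ and $\max_kb_k$. On a cascade it is the slope of a taut string [10]. For a cascade, we number the pipes from the supply and set
$$
\langle b\rangle=\frac1L\sum_k\ell_kb_k,\qquad
\tau_*=\max_{m<E}\Big|\sum_{k\le m}\ell_k(b_k-\langle b\rangle)\Big|. \tag{4}
$$

The connection with eigenvalues will be made through the function
$$
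F(\boldsymbol\epsilon,y)=\sum_k\epsilon_k\ell_k(y-b_k)-\tau\sum_{\text{taps }j}|[\boldsymbol\epsilon]_j|,\qquad \boldsymbol\epsilon\in\{-1,0,1\}^E,\quad y\in\mathbb R.
$$
The next proposition is standard in substance. Part (a) is a form of the level set principle in [4].

**Proposition 2** *Let $u=u(\tau)$.*

*(a) We have $F(\boldsymbol\epsilon,y)\le\sum_k\epsilon_k\ell_k(y-u_k)$, with equality when $\epsilon_k=\operatorname{sign}(y-u_k)$ for all $k$.*

*(b) On a cascade, $u_k=\langle b\rangle$ for all $k$ if $\tau\ge\tau_*$. Otherwise $\max_k|u_k-\langle b\rangle|\ge(\tau_*-\tau)/L$.*

**Proof** A vector $u$ solves (3) if and only if there are $\pi_j\in[-\tau,\tau]$ with $\pi_j[u]_j=\tau|[u]_j|$ and
$$
\sum_k\ell_k(b_k-u_k)f_k=\sum_j\pi_j[f]_j\qquad\text{for all }f\in\mathbb R^E. \tag{5}
$$
Taking $f=\boldsymbol\epsilon$ gives
$$
F(\boldsymbol\epsilon,y)=\sum_k\epsilon_k\ell_k(y-u_k)-\sum_j\big(\pi_j[\boldsymbol\epsilon]_j+\tau|[\boldsymbol\epsilon]_j|\big).
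$$
Each term of the last sum is nonnegative. For the stated signs, a nonzero $[\boldsymbol\epsilon]_j$ has the sign opposite to $[u]_j$, so each term vanishes. This proves (a).

On a cascade, (5) says that $\sum_{k\le m}\ell_k(b_k-u_k)$ equals $-\pi_m$ for $m<E$ and zero for $m=E$. The constant vector $\langle b\rangle$ meets these conditions when $\tau\ge\tau_*$. In general, the index attaining (4) satisfies $|\sum_{k\le m}\ell_k(u_k-\langle b\rangle)|\ge\tau_*-\tau$. This proves (b). $\square$

## 4 Transfer Matrix Analysis

For a frequency $\omega>1$ with $h\omega<2$, define
$$
v=\sqrt{1-\frac{h^2\omega^2}{4}},\qquad G=\frac Rv,\qquad \tau=\frac vR\,\log\frac{\omega v^2}{R}. \tag{6}
$$
Here $v$ is the group velocity on the mesh. We will see that a wave is attenuated by about $e^{-G\ell_kb_k/2}$ along pipe $k$, and that a tap reflects a fraction of order $e^{-G\tau}$.

Given $K>0$, we call $(h,R,\omega)$ *$K$-admissible* if $G\le K\log\omega$. Then $R$ and $1/v$ are both $O(\log\omega)$, and $\tau>0$ for large $\omega$.

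Fix $K$ and $B\ge1$, and let $\Omega$ be the disk $|s-\mathrm i\omega|\le BR$. Estimates below hold as $\omega\to\infty$, uniformly over admissible triples and $s\in\Omega$. We write $f=\tilde O(\omega^{-p})$ if each $\nabla^\nu f$, $\nu\ge0$, is bounded by $\omega^{-p}$ times a power of $\log\omega$. These classes respect products and analytic functions of small arguments. Since $h<2/\omega$, any fixed number of differences stays within the extension in (A1).

Put $q=hs/2$ and $c=\sqrt{1+q^2}$, with the principal root. For a sign $\epsilon$, put $r=\epsilon c-q$. Then
$$
c=v+\tilde O(\omega^{-1}),\qquad q=\frac{\mathrm ih\omega}{2}+\tilde O(\omega^{-1}),\qquad |r|=1+\tilde O(\omega^{-1}). \tag{7}
$$
Consider one pipe and omit its index. Let $\Psi=\Phi+qP$, and let $\mathcal T(s)$ be the matrix that maps $(P,\Psi)(0)$ to $(P,\Psi)(\ell)$ for solutions of (1). The following result shows that smooth variation within a pipe causes no reflection, to any polynomial order.

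**Proposition 3** *For each $p>0$ and all large $\omega$, there are functions $W_\pm(x,s)$ and $\Gamma_\pm(s)$, holomorphic on $\Omega$, such that*
$$
\mathcal T\begin{bmatrix}1\\W_\epsilon(0)\end{bmatrix}=\Gamma_\epsilon\begin{bmatrix}1\\W_\epsilon(\ell)\end{bmatrix}+O(\omega^{-p}), \tag{8}
$$
$$
W_\epsilon=\epsilon c+\epsilon\,\frac{\alpha r-R\beta}{2cs}+\tilde O(\omega^{-2}), \tag{9}
$$
$$
\log|\Gamma_\epsilon|=-\frac{\epsilon\ell}{v}\Big(\operatorname{Re}s+\frac{Rb}2\Big)+\frac{\ell a}2+o(1). \tag{10}
$$

**Proof** Let $z=s+R\beta$, and suppose first that $h>0$. For any function $W$, one step of (1) maps $(P,\Psi)=(1,W^-)$ to
$$
g\,(1,W)-\Big(0,\frac{h\,\mathcal R(W)}{1-h\alpha}\Big),\qquad g=\frac{1-hz(W^--q)}{1-h\alpha}, \tag{11}
$$
where
$$
\mathcal R(W)=\nabla W+s+\alpha(W^--q)-z(W^--q)(W+q).
$$
Substituting $W^-=W-h\nabla W$ gives $\mathcal R(W)=z\,(c^2+\mathcal N(W)-W^2)$, with
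$$
\mathcal N(W)=\frac{\alpha(W-q)-R\beta+\big(1-h\alpha+hz(W+q)\big)\nabla W}{z}.
$$

Define $W^{(0)}=\epsilon c$ and $W^{(m+1)}=\epsilon c\,\big(1+\mathcal N(W^{(m)})/c^2\big)^{1/2}$. The quantities $q$, $hz$, $R$ and $1/c$ are $\tilde O(1)$, and $1/z=\tilde O(\omega^{-1})$. Hence every iterate is $\epsilon c+\tilde O(\omega^{-1})$. By induction, for $m\ge1$,
$$
W^{(m+1)}-W^{(m)}=\frac{\mathcal N(W^{(m)})-\mathcal N(W^{(m-1)})}{W^{(m+1)}+W^{(m)}}=\tilde O(\omega^{-m-1}).
$$
Take $W_\epsilon=W^{(m)}$, with $m$ to be chosen. Then $\mathcal R(W_\epsilon)=\tilde O(\omega^{-m})$, and expanding $W^{(1)}$ gives (9).

Next we compute $g$. The relation $c^2-q^2=1$ implies
$$
1/r=\epsilon c+q,\qquad 1-hsr=r^2,\qquad 1-2\epsilon cr=-r^2.
$$
Using (9) and then these identities,
$$
\begin{aligned}
(1-h\alpha)g&=r^2-hR\beta r-\epsilon h\,\frac{\alpha r-R\beta}{2c}+h\tilde O(\omega^{-1})\\
&=r^2\Big(1-\frac{h\alpha}2-\epsilon h\,\frac{R\beta+\alpha q}{2c}+h\tilde O(\omega^{-1})\Big).
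\end{aligned}
$$
We have $r^2=e^{-\epsilon h\kappa}$ for $\kappa(s)=(2/h)\log(c+q)$. Since $\operatorname{Re}\kappa(\mathrm i\omega)=0$ and $\kappa'=1/c$, it follows that $\operatorname{Re}\kappa=\operatorname{Re}s/v+\tilde O(\omega^{-1})$. Also $\operatorname{Re}(q/c)=\tilde O(\omega^{-1})$ by (7). Therefore
$$
\frac{\log|g|}h=\frac\alpha2-\frac\epsilon v\Big(\operatorname{Re}s+\frac{R\beta}2\Big)+\tilde O(\omega^{-1}). \tag{12}
$$
Let $\Gamma_\epsilon$ be the product of the factors $g$ along the pipe. Summing (12) proves (10).

The basis $(1,W_\pm(x))$ is bounded and has an inverse of size $O(1/v)$. By (11), each step in this basis is $\operatorname{diag}(g_+,g_-)+h\tilde O(\omega^{-m})$. By (12) and admissibility, $|g_\pm|\le\omega^{C'h}$ for large $\omega$, with $C'$ independent of $m$. The product of the $\ell/h$ steps thus differs from $\operatorname{diag}(\Gamma_+,\Gamma_-)$ by $O(\omega^{C'\ell+1-m})$. A large $m$ gives (8).

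For $h=0$ we use the same iteration. In the basis $(1,W_\pm)$, equation (1) is a differential system with matrix $\operatorname{diag}(\alpha-zW_+,\alpha-zW_-)+\tilde O(\omega^{-m})$. By (9),
$$
\alpha-zW_\epsilon=\alpha/2-\epsilon(s+R\beta/2)+\tilde O(\omega^{-1}).
$$
Set $\Gamma_\epsilon=\exp\int_0^\ell(\alpha-zW_\epsilon)\,dx$. This gives (10), and Gronwall's inequality gives (8). $\square$

## 5 Eigenvalue Analysis

### 5.1 Expansion of the Characteristic Function

From now on, $\tau$ is given by (6) and $y=-2\operatorname{Re}s/R$.

**Proposition 4** *For large $\omega$, the characteristic function on $\Omega$ is a nonvanishing holomorphic multiple of*
$$
\Delta(s)=\sum_{\boldsymbol\epsilon\in\{-1,0,1\}^E}\Delta_{\boldsymbol\epsilon}(s)+O(\omega^{-1}).
$$
*The terms are holomorphic and satisfy*
$$
\begin{aligned}
|\Delta_{\boldsymbol\epsilon}|&\le C_1e^{GF(\boldsymbol\epsilon,y)/2}&&\text{for all }\boldsymbol\epsilon,\\
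|\Delta_{\boldsymbol\epsilon}|&\ge C_1^{-1}e^{GF(\boldsymbol\epsilon,y)/2}&&\text{for }\boldsymbol\epsilon\in\{\pm1\}^E.
\end{aligned} \tag{13}
$$
*The constant $C_1$ is independent of $B$, although the required size of $\omega$ is not.*

**Proof** Express the inlet values of pipe $k$ in the basis $(1,W_{k,\pm}(0))$. At each tap, write the two conditions in the equivalent form $[P]_j=0$ and $[\Psi]_j/v=0$. Let $\Delta$ be the resulting determinant.

By (8), the column indexed by $(k,\pm)$ is an *inlet part* plus $\Gamma_{k,\pm}$ times an *outlet part*, up to $O(\omega^{-p}/v)$. Each part is supported on the rows of the node at that end of the pipe, and is bounded by (7) and (9). The factors $\Gamma_{k,\pm}$ are bounded by a power of $\omega$ independent of $p$. For large $p$, the errors therefore change $\Delta$ by $O(\omega^{-1})$.

Expand by multilinearity, choosing one part of each column. Set $\epsilon_k=\pm1$ if the outlet part is chosen for the column $(k,\pm)$ alone. Set $\epsilon_k=0$ if it is chosen for both columns or for neither. Let $\Delta_{\boldsymbol\epsilon}$ be the sum of the terms with label $\boldsymbol\epsilon$. There is exactly one such term if $\boldsymbol\epsilon\in\{\pm1\}^E$. In every case, (10) shows that the factors $\Gamma$ from pipe $k$ have a product of modulus
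$$
\exp\big(\epsilon_kG\ell_k(y-b_k)/2+O(1)\big).
$$
A term vanishes unless each node receives as many columns as its degree. Its remaining factor is then, up to sign, a product of bounded determinants, one for each node.

Consider a tap $j$ from $k$ to $k'$. The column count forces $\epsilon_k$ and $\epsilon_{k'}$ to be both zero or both nonzero. In the first case $[\boldsymbol\epsilon]_j=0$, and boundedness suffices. In the second case the determinant is
$$
\pm\big(W_{k',-\epsilon_{k'}}(0)-W_{k,\epsilon_k}(\ell_k)\big)/v.
$$
If $\epsilon_k=\epsilon_{k'}$, its modulus is $2+o(1)$. If the signs differ, the leading terms in (9) cancel and the modulus is
$$
\frac{|r[\alpha]_j-R[\beta]_j|}{2|cs|v}+\tilde O(\omega^{-2}).
$$
By (7) and (A2), this lies between two positive multiples of $R/(\omega v^2)=e^{-G\tau}$. Thus in both cases the modulus is comparable to $e^{-G\tau|[\boldsymbol\epsilon]_j|/2}$. This proves the upper bound in (13).

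Now let $\boldsymbol\epsilon\in\{\pm1\}^E$, so that each node receives one column from each incident pipe. At a supply node the determinant is a nonzero constant. At a withdrawal node that is not a tap, eliminating the density conditions leaves a fixed nonzero multiple of
$$
\begin{aligned}
&\sum_{\text{in}}\chi_k(W_{k,\epsilon_k}-q)-\sum_{\text{out}}\mu_k\chi_k(W_{k,-\epsilon_k}-q)\\
&\quad=v\Big(\sum_{\text{in}}\epsilon_k\chi_k+\sum_{\text{out}}\epsilon_k\mu_k\chi_k\Big)-\frac{\mathrm ih\omega}2\Big(\sum_{\text{in}}\chi_k-\sum_{\text{out}}\mu_k\chi_k\Big)+o(1).
\end{aligned} \tag{14}
$$
Both brackets are nonzero by (A3), and $v^2+(h\omega/2)^2=1$. Hence (14) is bounded away from zero, which proves the lower bound. In all of these estimates, $B$ enters only through errors that tend to zero. $\square$

### 5.2 Location and Number of Eigenvalues

**Theorem 1** *Assume (A1)–(A3) and fix $K>0$. There are constants $C$ and $\omega_0$ such that the following holds for every $K$-admissible triple $(h,R,\omega)$ with $h\ge0$ and $\omega\ge\omega_0$. With $v,\tau$ as in (6) and $u$ as in (3), put*
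$$
\xi_k=-\frac R2\,u_k(\tau),\qquad I=\bigcup_{k=1}^E\,[\xi_k-Cv,\ \xi_k+Cv].
$$

*(a) Every eigenvalue $\zeta$ with $|\operatorname{Im}\zeta-\omega|\le R$ has $\operatorname{Re}\zeta\in I$.*

*(b) For each component $I'$ of $I$ and each interval $J\subset[\omega-R,\omega+R]$, the number of eigenvalues in $I'+\mathrm iJ$ is*
$$
\frac{|J|}{\pi v}\sum_{k:\ \xi_k\in I'}\ell_k+O(1).
$$
*The error is bounded independently of $h$, $R$, $\omega$ and $J$.*

**Proof** Put $f(y)=\sum_k\ell_k|y-u_k|\ge0$. Propositions 2 and 4 give
$$
|\Delta(s)|=O\big(e^{Gf(y)/2}\big)\qquad\text{on }\Omega. \tag{15}
$$
Suppose that $\operatorname{Re}s$ is at distance at least $Cv$ from every $\xi_k$. Equivalently, $|y-u_k|\ge2C/G$ for all $k$. Let
$$
\epsilon_k^*=\operatorname{sign}(y-u_k)=\operatorname{sign}(\xi_k-\operatorname{Re}s).
$$
By Proposition 2(a), $F(\boldsymbol\epsilon^*,y)=f(y)$, while every other label has $F(\boldsymbol\epsilon,y)\le f(y)-2C\min_k\ell_k/G$. Choose $C$ so that $3^EC_1^2e^{-C\min_k\ell_k}\le1/4$. For large $\omega$, (13) then gives
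$$
\big|\Delta(s)/\Delta_{\boldsymbol\epsilon^*}(s)-1\big|\le1/2. \tag{16}
$$

The constant $C$ does not depend on $B$. Since $v\le R$ and $\xi_k=O(R)$, we can now fix $B$ so large that the disk concentric with $\Omega$ and of half its radius contains all points within $4ECv+1$ of
$$
\big(I\cup[-C_0R,C_0R]\big)+\mathrm i\,[\omega-R,\omega+R].
$$
Part (a) follows from (16) and Proposition 1.

For (b), we apply the argument principle to $I'+\mathrm iJ$. An arbitrarily small change of the endpoints of $J$ preserves the count and ensures that no zero lies on a horizontal side.

Estimate (16) holds on both vertical sides. For $\boldsymbol\epsilon\in\{\pm1\}^E$, (13) shows that the modulus of
$$
\Delta_{\boldsymbol\epsilon}(s)\exp\Big(\frac sv\sum_k\epsilon_k\ell_k\Big)
$$
varies by a bounded factor on $\Omega$. By the Borel–Carathéodory inequality, its argument varies by $O(1)$ on the smaller disk. The argument of $\Delta$ therefore increases by $-|J|\sum_k\epsilon_k^*\ell_k/v+O(1)$ as a vertical side is traversed upward. From the left side to the right side, $\epsilon_k^*$ changes exactly when $\xi_k\in I'$, and it changes from $+1$ to $-1$. The two sides together contribute $2|J|\sum_{\xi_k\in I'}\ell_k/v+O(1)$.

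For the horizontal sides we use Backlund's classical argument. Such a side has length at most $2ECv$. Let $s_0$ be an endpoint and put $H(w)=\Delta(s_0+vw)/\Delta(s_0)$. The exponent $Gf(y)/2$ has Lipschitz constant at most $L/v$ in $\operatorname{Re}s$. Hence (13), (15) and (16) show that $H=O(1)$ for $|w|\le4EC$. The holomorphic function $H(w)+\overline{H(\overline w)}$ equals $2$ at the origin, so by Jensen's formula it has $O(1)$ zeros in $|w|\le2EC$. Thus $\operatorname{Re}H$ vanishes $O(1)$ times along the side, and the argument of $\Delta$ changes there by $O(1)$. Division of the total change by $2\pi$ proves (b). $\square$

The strips have width $O(1/G)$ relative to the scale $R$, so the theorem resolves the lines when $G$ is large. This occurs for strong friction. It also occurs at fixed friction near the mesh cutoff $\omega=2/h$, where waves travel slowly. If the network has no taps, then $u(\tau)=b$ and the lines are those proposed in [1].

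We record a consequence for continuous test functions $\phi$. As $G\to\infty$ through $K$-admissible triples,
$$
\sum_{\omega<\operatorname{Im}\zeta\le\omega+R}\phi\Big(\frac{\operatorname{Re}\zeta}R\Big)=\frac{R}{\pi v}\Big(\sum_k\ell_k\,\phi\big(-u_k(\tau)/2\big)+o(1)\Big), \tag{17}
$$
uniformly in the triple.

## 6 Limit Laws

Assumptions (A1)–(A3) remain in force. When $h\to0$, we also suppose that the averages $b_k$ converge. The limiting formulas use their limits.

### 6.1 The Full Spectrum of the State Matrix

**Theorem 2** *Let $h\to0$ and $R\to\infty$ with $(\log n)/R\to T\in(0,\infty)$. For every bounded continuous $\phi$ on $\mathbb R^2$, the eigenvalues of $\overline A$ satisfy*
$$
\frac1n\sum_\zeta\phi\Big(\frac{\operatorname{Re}\zeta}R,\frac{h\operatorname{Im}\zeta}2\Big)\longrightarrow\sum_k\frac{\ell_k}{\pi L}\int_{-\pi/2}^{\pi/2}\phi\Big(-\frac{u_k(T\cos\theta)}2,\ \sin\theta\Big)\,d\theta.
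$$
*The limit is supported on the vertical lines through the points $-b_k/2$ if and only if $[b]_j=0$ at every tap.*

**Proof** Fix a small $\eta>0$, and let $\omega=(2/h)\sin\theta$ with $\eta\le\theta\le\pi/2-\eta$. Then $v=\cos\theta$, and the triples are admissible for some $K$ depending on $\eta$ and $T$. Moreover $G\to\infty$ and $\tau\to T\cos\theta$ uniformly.

Divide this frequency range into windows of length $R$. Each corresponds to an increment $\delta\theta=(1+o(1))hR/(2v)$, which tends to zero. The prefactor in (17) is therefore $(1+o(1))\,n\,\delta\theta/(\pi L)$. Summing (17) gives Riemann sums for the stated integral over $[\eta,\pi/2-\eta]$. Complex conjugation gives the corresponding negative angles. The case $\phi=1$ shows that only $(4\eta/\pi+o(1))n$ eigenvalues have been omitted. Letting $\eta\to0$ proves the limit.

If all jumps $[b]_j$ vanish, then $u(\tau)=b$. Conversely, if the limit is supported on the stated lines, continuity and $u(0)=b$ force $u(\tau)=b$ on $[0,T]$. Taking $f=u$ in (5) then gives $\sum_j|[b]_j|=0$. $\square$

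### 6.2 Mesh Refinement at Fixed Friction

For a cascade with $R=1$, the trace of $\overline A$ shows that the center of gravity of the spectrum is $-\langle b\rangle/2$, as in [1].

**Theorem 3** *Consider a cascade with $R=1$, and let $h\to0$. For every continuous $\phi$ that vanishes near $-\langle b\rangle/2$,*
$$
\frac{\log n}{n}\sum_\zeta\phi(\operatorname{Re}\zeta)\longrightarrow\frac2{\pi L}\sum_k\ell_k\int_0^{\tau_*}\phi\big(-u_k(\tau)/2\big)\,d\tau. \tag{18}
$$
*In particular, if the $b_k$ are not all equal and $d>0$ is sufficiently small, the number of eigenvalues with $|\operatorname{Re}\zeta+\langle b\rangle/2|>d$ has exact order $n/\log n$.*

**Proof** The summands are bounded by Proposition 1. Fix a small $\eta>0$. We first discard the two ends of the frequency range.

Order the states along the cascade, alternating flux and density. Then $\overline A=S+Z$, where $S$ is skew-symmetric and tridiagonal with off-diagonal entries $\pm1/h$, and $Z$ has Frobenius norm $O(\sqrt n)$. The eigenvalues of $S$ are $(2\mathrm i/h)\cos(m\pi/(n+1))$ for $m=1,\dots,n$.

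A theorem of Kahan [9] states that the eigenvalues of a Hermitian matrix and of an arbitrary perturbation of it can be paired so that the sum of their squared distances is at most twice the squared Frobenius norm of the perturbation. Apply it to $\mathrm iS$ and $\mathrm i\overline A$. All but $O(1)$ eigenvalues of $\overline A$ then lie within $\sqrt n$ of their partners. Consequently, only $O(\sqrt n)$ eigenvalues have $|\operatorname{Im}\zeta|\le\sqrt n$. For large $n$ we also have
$$
\cos(\eta/\log n)-h\sqrt n/2\ge\cos(2\eta/\log n).
$$
Hence at most $\eta n/\log n+O(1)$ eigenvalues have $\operatorname{Im}\zeta\ge(2/h)\cos(\eta/\log n)$.

The remaining positive frequencies satisfy $\omega\ge\sqrt n$ and $v\ge\sin(\eta/\log n)$, so they are admissible with $K=3/\eta$. Let $C$ be the constant of Theorem 1. Choose $0<v_0<1/2$ so that $\phi$ vanishes within $2Cv_0$ of $-\langle b\rangle/2$.

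Suppose that $v\ge v_0$, so that $G$ is bounded. In the expansion of Proposition 4, the supply node forces $\epsilon_1\ne0$, and the taps then force every $\epsilon_k\ne0$. A nonconstant label contributes $O(1/\omega)$. For each of the two constant labels, the tap determinants have modulus $2+o(1)$, and (14) at the terminal node has modulus $\chi_E+o(1)$. By (10), these two terms have moduli
$$
(C_2+o(1))\exp\Big(\pm\frac Lv\big(\operatorname{Re}s+\langle b\rangle/2\big)\Big),
$$
with a common factor $C_2$ bounded away from zero and infinity. A zero of $\Delta$ therefore has $\operatorname{Re}s=-\langle b\rangle/2+o(1)$. These frequencies contribute nothing to (18) for large $n$.

Suppose next that $v<v_0$. Then $\omega$ is comparable to $n$, and $\tau=(1+o(1))\,v\log n$. By Theorem 1(a) and Proposition 2(b), frequencies with $v\log n\ge\tau_*+1$ contribute nothing.

In the range that is left, $v\log n$ runs from $\eta+o(1)$ to $\tau_*+1$, and $G\to\infty$. We sum (17) over windows of unit length. An incomplete window contains only $O(\log n)$ eigenvalues. Moreover,
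$$
\frac{|d\omega|}{\pi v}=\frac{2\,dv}{\pi h\sqrt{1-v^2}}=(1+o(1))\,\frac{n}{\pi L\log n}\,d(v\log n).
$$
After doubling for conjugate eigenvalues, the resulting Riemann sums converge to the right side of (18) with lower limit $\eta$. The integrand vanishes beyond $\tau_*$. Letting $\eta\to0$ proves (18).

The last assertion follows by bounding an indicator function above and below by continuous functions, and using $u(\tau)\to b$ as $\tau\to0$. $\square$

### 6.3 Onset of the Single Asymptote

For a cascade in the continuum model and $d>0$, define
$$
\omega_d(R)=\sup\big\{\operatorname{Im}\zeta:\ \zeta\text{ is an eigenvalue and }|\operatorname{Re}\zeta+R\langle b\rangle/2|>d\big\}.
$$

**Theorem 4** *Consider a cascade with $h=0$ whose averages $b_k$ are not all equal. There is $d_0$ such that, for each $d\ge d_0$, some $c_d>0$ satisfies*
$$
c_d\,Re^{\tau_*R}\le\omega_d(R)\le Re^{\tau_*R}\qquad\text{for all large }R.
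$$

**Proof** Here $\tau_*>0$, $v=1$ and $\tau=R^{-1}\log(\omega/R)$. All frequencies $\omega\ge e^{\tau_*R/2}$ are admissible with $K=2/\tau_*$. Let $d_0=C$ be the constant of Theorem 1. If $\omega\ge Re^{\tau_*R}$, then $\tau\ge\tau_*$ and every $\xi_k$ equals $-R\langle b\rangle/2$. Theorem 1(a) gives the upper bound.

For the lower bound, take $\omega=Re^{\tau_*R-M}$ with $M=2L(d+2EC+1)$. Then $\tau=\tau_*-M/R$. By Proposition 2(b), some $\xi_k$ is at distance at least $d+2EC+1$ from $-R\langle b\rangle/2$. Its component of $I$ has length at most $2EC$, and so stays at distance greater than $d$. By Theorem 1(b), at least $2R\ell_k/\pi-O(1)$ eigenvalues have real part in this component and imaginary part at least $\omega-R$. This number is positive for large $R$. $\square$

## 7 Examples

### 7.1 Two Pipes

Take $h=0$, two pipes of length $\ell$, $\alpha=0$, and constants $\beta_1>\beta_2$. Then $\tau_*=\ell(\beta_1-\beta_2)/2$. For $\tau\le\tau_*$, problem (3) gives
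$$
\xi_1=-\frac{R\beta_1}2+\frac1{2\ell}\log\frac\omega R,\qquad
\xi_2=-\frac{R\beta_2}2-\frac1{2\ell}\log\frac\omega R.
$$
This can be checked directly. With $\kappa_k=s\sqrt{1+R\beta_k/s}$, the characteristic equation is
$$
\cosh\ell(\kappa_1+\kappa_2)=\frac{\kappa_1-\kappa_2}{\kappa_1+\kappa_2}\cosh\ell(\kappa_1-\kappa_2).
$$
At admissible frequencies and for large $R$, the right side has modulus comparable to $(R/\omega)e^{\tau_*R}$. There are two branches while this quantity is large, and one after it becomes small.

The example also shows that (A3) cannot simply be dropped. Let a pipe of area $2\chi$ feed two identical terminal pipes of area $\chi$. The symmetric modes are those of the cascade above, so their lines move although the network has no tap.

### 7.2 Three Pipes

The cascade in [1] has three pipes of equal length $\ell$, with fluxes in the ratio $77:27:7$. If we idealize the density as uniform, then $b=(77,27,7)\,b_0$. Writing $\tau=\ell b_0\vartheta$, the conditions (5) give
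$$
\frac{u(\tau)}{b_0}=\begin{cases}(77-\vartheta,\ 27,\ 7+\vartheta),&0\le\vartheta\le20,\\(77-\vartheta,\ 17+\vartheta/2,\ 17+\vartheta/2),&20\le\vartheta\le40,\\(37,\ 37,\ 37),&\vartheta\ge40.\end{cases}
$$
The outer lines move at once, while the middle line stays in place until the first merger. The limit measure in (18) therefore has an atom of mass $40\ell b_0/(3\pi)$ at $-b_2/2$, and no atoms at $-b_1/2$ or $-b_3/2$. Its total mass is $2\tau_*/\pi$.

With the pipe data of [1] and an assumed density of $50$ kg/m³, we find $\tau_*\approx9.4$. For small $d$, the fraction of outlying eigenvalues in Theorem 3 is then asymptotically about $6/\log n$. This slow decay is consistent with the separate lines seen in [1], although an asymptotic result does not certify any particular mesh.

## 8 Conclusions

Under (A1)–(A3), and at high frequencies with at most logarithmic attenuation exponents, the decay rates of a linearized gas network are given by a convex problem with one variable per pipe. Nondegenerate junctions and compressors reflect strongly enough to keep the lines of adjacent pipes separate. Taps reflect weakly, and the balance between that reflection and attenuation is expressed by total variation denoising. The lines proposed in [1] and the single line of a damped string are the two ends of the denoising path.

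Three cases are not resolved here. At junctions that violate (A3), additional terms of the determinant become small, and a different minimization problem is needed. When $G$ grows faster than $\log\omega$, Proposition 3 no longer excludes an effect of reflection within a pipe. Finally, the results do not locate the low-frequency eigenvalues, so they do not by themselves decide stability.
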